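# Sharp dimension-free guarantees for adaptive tubal rank revelation at a fixed threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The r-TuRank algorithm of Liu and Gu approximates a third-order tensor by blocked power iteration and deflation, and stops when a computed singular value falls below a threshold $\tau$. Its known error bound is conditional on a singular value gap that exceeds an unquantified deflation error. We analyze the same algorithm without assumptions on the tensor. For every block size and every number $q\ge1$ of power steps, the squared Frobenius error plus $\tau^2$ times the average rank is, in expectation, within a factor $1+C/q$ of its minimum over all tensors. Here $C$ is an absolute constant. The order $1/q$ is optimal for every block size, and a refined form of the bound is attained up to an absolute constant. We also bound the spectral error and the computed multi-rank in terms of $\tau$, and prove geometric convergence in terms of the singular values of the input alone.

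## 1 Introduction

Many data sets, such as image collections and videos, are naturally stored as third-order tensors and lie close to tensors of low rank. The t-SVD of Kilmer and Martin [9] exposes this structure by computing a matrix SVD of each frontal slice in the Fourier domain. Since this is expensive, Zhang et al. [18] adapted the randomized SVD [7] to tensors of prescribed tubal rank, and Ahmadi-Asl [1] treated a prescribed Frobenius error. In tensor robust principal component analysis [12], however, one is given only a singular value threshold $\tau$.

For this problem Liu and Gu [10] proposed the algorithm r-TuRank, which extends a matrix method of Liu and Yu [11]. It extracts $b$ directions at a time from each deflated slice, using $q$ power steps and no oversampling. Their main result [10, Theorem 3.1] bounds the error through the singular values of the last *deflated* matrix. It assumes that every slice satisfies
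$$\varepsilon^{(i)}<1,\qquad \widehat\sigma^{(i)}_{k_i}-\widehat\sigma^{(i)}_{b\lceil k_i/b\rceil+1}>2\varepsilon^{(i)}\widehat\sigma^{(i)}_1. \tag{1.1}$$
Here $\widehat\sigma_j^{(i)}$ are the singular values of the $i$-th Fourier slice, $k_i$ is its computed rank, and $\varepsilon^{(i)}$ is the subspace error of the earlier blocks. The size of $\varepsilon^{(i)}$ for $q>0$ is left open in [10]. Nor does that theorem say whether the algorithm stops at a rank appropriate to $\tau$.

Much is known about gap-free bounds when the number of samples is fixed in advance [5, 7, 13, 16, 17]. Musco and Musco [13] obtain relative accuracy $\epsilon$ from $O(\epsilon^{-1}\log n)$ power steps, or $O(\epsilon^{-1/2}\log n)$ Krylov steps, with a block as large as the target rank. Chen et al. [3] treat smaller Krylov blocks. The closest work on deflation is LazySVD, by Allen-Zhu and Li [2]. It gives gap-free bounds for single-vector deflation, but requires each vector to an accuracy polynomially small in the dimension and the condition number. Jambulapati et al. [8] show that deflation loses nothing when accuracy is measured by captured energy rather than by the residual. Among recent adaptive methods, that of Smith, Do and Chen [15] meets a spectral tolerance up to a constant factor. To our knowledge, no dimension-free guarantee of near-optimality is known for the threshold stopping rule.

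We measure the error and the rank together, by
$$J(\mathcal X)=\|\mathcal A-\mathcal X\|_F^2+\tau^2\,{\rm rank}_a(\mathcal X),$$
where ${\rm rank}_a$ is the average rank of the Fourier slices. The minimum $J_*$ is attained by the exact t-SVD truncated at $\tau$, which is the tensor that r-TuRank is meant to approximate. Our contributions are the following.

- For every tensor and all $b,q\ge1$, the output $\widetilde{\mathcal A}$ satisfies
$$\mathbb E\,J(\widetilde{\mathcal A})\le(1+C/q)\,J_*$$
with an absolute constant $C$ (Theorem 3.1). The theorem also gives tail bounds, a spectral error bound and two-sided control of the multi-rank. An error bound for tensor singular value thresholding follows.
- We prove bounds of the form given in [10, Theorem 3.1] without hypothesis (1.1), in terms of the singular values of the input (Theorem 3.2). The proof also estimates $\varepsilon^{(i)}$ for $q>0$.
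- We construct tensors on which the expected error bound of Theorem 3.1 is attained up to an absolute constant (Theorem 4.1).

Throughout, $p=2q+1\ge3$, and $C$ denotes an absolute constant that may change from line to line. Singular values $\sigma_j(\cdot)$ and eigenvalues $\lambda_j(\cdot)$ are in decreasing order and padded with zeros. Projectors are orthogonal, and $P_Y$ is the projector onto ${\rm Ran}(Y)$. A Gaussian matrix has independent *real* $N(0,1)$ entries. Ties among eigenvectors are broken by a fixed measurable rule, and null events are ignored.

## 2 Preliminaries

This section fixes the tensor notation and collects the matrix and probabilistic tools.

### 2.1 Basic definitions

For $\mathcal A\in\mathbb R^{n_1\times n_2\times n_3}$, let $\widehat{\mathcal A}^{(i)}\in\mathbb C^{n_1\times n_2}$ be the frontal slices of its discrete Fourier transform along the third mode.

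**Definition 2.1** ([9, 12]). The spectral norm, the Frobenius norm and the average rank are given by
$$\|\mathcal A\|_2=\max_i\|\widehat{\mathcal A}^{(i)}\|_2,\qquad \|\mathcal A\|_F^2=\frac1{n_3}\sum_i\|\widehat{\mathcal A}^{(i)}\|_F^2,\qquad {\rm rank}_a(\mathcal A)=\frac1{n_3}\sum_i{\rm rank}\,\widehat{\mathcal A}^{(i)}.$$
The vector of slice ranks is the multi-rank, and its largest entry is the tubal rank.

**Definition 2.2.** For $\tau>0$, the numerical rank and the effective rank of the $i$-th slice are
$$r_i=\#\{j:\widehat\sigma_j^{(i)}\ge\tau\},\qquad d_i=\sum_j\min\{1,(\widehat\sigma_j^{(i)}/\tau)^2\}\ge r_i.$$
We put $r_*=\sum_ir_i$ and $d_*=\sum_id_i$.

The Eckart–Young theorem, applied to each slice, gives $J_*=\tau^2d_*/n_3$.

### 2.2 Review of matrix inequalities

For $M\succeq0$ and a projector $P$,
$$\lambda_j(PMP)^p\le\lambda_j(PM^pP),\qquad \sigma_{j+{\rm rank}P}(A)\le\sigma_j((I-P)A)\le\sigma_j(A). \tag{2.1}$$
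The first inequality follows from the Courant–Fischer theorem, because $(x^HMx)^p\le x^HM^px$ for unit $x$; compare [7, Proposition 8.6]. The second is interlacing.

We describe residuals by Schur complements, a viewpoint also used in [16]. For $K\succeq0$, define $K/G$ by
$$x^H(K/G)x=\min_c\,(x-Gc)^HK(x-Gc),$$
where $c$ ranges over complex vectors. Then
$$0\preceq K/G\preceq K,\qquad (K/G_1)/G_2=K/[G_1\ G_2],\qquad (F^HF)/G=F^H(I-P_{FG})F. \tag{2.2}$$

If $F$ is complex with $\|F\|_2\le1$, and $G$ is Gaussian with $w$ columns, then
$$\mathbb P\{\|FG\|_2>2\|F\|_F+2\sqrt w+t\}\le e^{-t^2/2}\qquad(t\ge0). \tag{2.3}$$
Indeed, $\mathbb E\|SG\|_2\le\|S\|_F+\sqrt w\|S\|_2$ for real $S$ [7, Proposition 10.1]. Apply this to the real and imaginary parts of $F$, and use Gaussian concentration for the 1-Lipschitz function $G\mapsto\|FG\|_2$.

### 2.3 Real Gaussian samples of complex subspaces

The algorithm applies real test matrices to complex slices, so unitary invariance is unavailable. We use the following observation instead. Let $\Pi$ be a complex projector of rank $j$. Then ${\rm Re}\,\Pi=(\Pi+\overline\Pi)/2\succeq\Pi/2$, so its eigenvalues $s_l$ satisfy
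$$0\le s_l\le1,\qquad \sum_ls_l=j,\qquad s_j\ge\tfrac12. \tag{2.4}$$

**Lemma 2.1.** *Let $g$ be a Gaussian vector, $\Pi$ a projector of rank $j\ge1$, and $H\succeq0$ with ${\rm tr}H\le1$. Then $\zeta=g^THg/\|\Pi g\|^2$ satisfies*
$$\mathbb E\zeta\le\frac1{j-2}\ \ (j\ge3),\qquad \mathbb E\zeta^{1/2}\le C\ \ (j=2),\qquad \mathbb P\{\zeta>x\}\le Cx^{-1/2}\ \ (j\ge1).$$
*In particular, $\mathbb E\zeta^{1/3}\le Cj^{-1/3}$.*

*Proof.* After a real rotation, $\chi:=\|\Pi g\|^2=\sum s_lg_l^2$. For a nonnegative, decreasing and convex $\varphi$,
$$\mathbb E[g^THg\,\varphi(\chi)]=\sum_lH_{ll}\,\mathbb E[g_l^2\varphi(\chi)]\le\mathbb E\varphi(\chi)\le\mathbb E\varphi(\chi_j^2).$$
The equality follows by averaging over the signs of the $g_l$. The first inequality holds because $\varphi(\chi)$ decreases in $g_l^2$. The second holds because, by (2.4), $(s_l)$ is a convex combination of 0–1 vectors with $j$ ones.

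The choice $\varphi(x)=1/x$ gives the first claim. The choice $\varphi(x)=x^{-1/2}$, with $(g^THg)^{1/2}\le(1+g^THg)/2$, gives the second. For the third, write $g=g_1e_1+g'$. Since $\chi\ge g_1^2/2$, we have $\zeta\le4+4g'^THg'/g_1^2$. The last numerator is independent of $g_1$ and $\mathbb E\,g'^THg'\le1$, while $\mathbb P\{|g_1|\le t\}\le t$. ∎

**Lemma 2.2.** *Let $\Pi$ be a projector of rank $h$, and let $G$ be Gaussian with $1\le w\le h/8$ columns. Then*
$$\mathbb P\{h\,\sigma_{\min}(\Pi G)^{-2}>x\}\le(C/x)^{h/4}\qquad(x>0).$$

*Proof.* Put $\epsilon=x^{-1/2}$. We may assume $\epsilon\le1/6$. Up to a phase, a unit vector $c\in\mathbb C^w$ equals $c_1+\sqrt{-1}\,c_2$ with real orthogonal $c_1,c_2$ and $\|c_1\|^2\ge1/2$. The vectors $Gc_1$ and $Gc_2$ are independent.

The real-linear map $g\mapsto\Pi g$ has Gram matrix ${\rm Re}\,\Pi$. So by (2.4), conditionally on $Gc_2$, some real $h$-dimensional projection of $\Pi Gc$ is normally distributed with covariance at least $I/4$. Bounding its density gives $\mathbb P\{\|\Pi Gc\|\le2\epsilon\sqrt h\}\le(C\epsilon)^h$.

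The unit sphere of $\mathbb C^w$ has an $\epsilon^2$-net of size at most $(3/\epsilon^2)^{h/4}$. If $\sigma_{\min}(\Pi G)<\epsilon\sqrt h$ and $\|\Pi G\|_2\le\sqrt h/\epsilon$, then some net point has $\|\Pi Gc\|\le2\epsilon\sqrt h$. By (2.3), the required probability is at most
$$(3/\epsilon^2)^{h/4}(C\epsilon)^h+e^{-h/(8\epsilon^2)}\le(C\epsilon)^{h/2}.\qquad∎$$

## 3 Randomized tubal rank revelation and its approximation error

In exact arithmetic, the method of Liu and Gu takes the following form.

**Algorithm 3.1** (r-TuRank [10]). For $i=1,\dots,\lceil(n_3+1)/2\rceil$, set $A=\widehat{\mathcal A}^{(i)}$ and $Q=[\ ]$, and repeat these steps.

1. Put $R=(I-QQ^H)A$ and draw a fresh $n_2\times b$ Gaussian matrix $G$.
2. Compute an orthonormal basis $\widetilde Q$ of ${\rm Ran}((RR^H)^qRG)$ and the thin SVD $\widetilde Q^HR=Z\Sigma V^H$.
3. Append to $Q$ the columns of $\widetilde QZ$ whose singular values are at least $\tau$. Stop if fewer than $b$ columns were appended.

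The $i$-th Fourier slice of the output $\widetilde{\mathcal A}$ is $\widetilde A=QQ^HA$, and $k_i$ is the number of columns of $Q$. The remaining slices are obtained by conjugation.

Since ${\rm Ran}(Q)\subseteq{\rm Ran}(A)$, the matrix $\widetilde A$ has rank $k_i$. A conjugated slice is what the same steps would produce from $\overline A$. Hence statements about one slice apply to all $n_3$ slices. We never use independence between slices.

### 3.1 The deflation process

Fix a slice $A$, scale so that $\tau=1$, and drop the slice index from $\widehat\sigma^{(i)}_j,r_i,d_i$, writing $\sigma_j,r,d$. Let $g_1,g_2,\dots$ be the successive Gaussian columns. We follow, column by column, the process that keeps every block whole and never stops.

Put $R_0=A$ and $K_0=(A^HA)^p$. For $\ell b<m\le(\ell+1)b$, let $R=R_{\ell b}$ and $G=[g_{\ell b+1},\dots,g_m]$, and let $P$ project onto ${\rm Ran}((RR^H)^qRG)$. Define
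$$R_m=(I-P)R,\qquad K_m=(R^HR)^p/G.$$
By (2.2), $K_m$ has the same nonzero eigenvalues as $(I-P)(RR^H)^p(I-P)$. Put $K_m'=(R_m^HR_m)^p$ if $b$ divides $m$, and $K_m'=K_m$ otherwise. Then (2.1) and (2.2) give
$$K_{m+1}=K_m'/g_{m+1},\qquad \sigma_j(R_m)^{2p}\le\lambda_j(K_m')\le\lambda_j(K_m),\qquad \lambda_j(K_{m+1})\le\lambda_j(K_m)\le\sigma_j^{2p}. \tag{3.1}$$

Fix a comparison rank $1\le k\le n_2$. For $0\le m<k$, let $\Pi_m$ project onto $k-m$ leading eigenvectors of $K_m'$, and put
$$L_m=K_m'(I-\Pi_m),\qquad y_m=\frac{L_m^{1/2}g_{m+1}}{\|\Pi_mg_{m+1}\|},\qquad \zeta_m=\frac{\|y_m\|^2}{{\rm tr}L_m},$$
with $\zeta_m=0$ if $L_m=0$. For $0\le m\le k$ put
$$\Xi_m=\prod_{l<m}(1+\zeta_l),\qquad T_m=\sum_{j>k-m}\lambda_j(K_m),\qquad S_m=\sum_{j>k-m}\sigma_j(R_m)^2.$$
Each column removes at most one direction, so $S_m$ is nondecreasing by interlacing.

The first lemma starts from a one-column version of the structural argument in [7, Theorem 9.1].

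**Lemma 3.1.** *For $0\le m<m'\le k$ and $j\ge1$,*
$$\lambda_{k-m-1+j}(K_{m+1})\le\lambda_j(L_m+y_my_m^H), \tag{3.2}$$
$$T_{m'}\le\frac{\Xi_{m'}}{\Xi_m}\,{\rm tr}L_m,\qquad {\rm tr}L_m\le T_m,\qquad T_{m'}\le\Xi_{m'}T_0, \tag{3.3}$$
$$\mathbb E\,\Xi_m^{1/2}\le C\sqrt{k/(k-m)},\qquad \mathbb P\{\Xi_k>x\}\le C\sqrt{k/x}. \tag{3.4}$$

*Proof.* Write $g=g_{m+1}$ and $v=\Pi_mg/\|\Pi_mg\|$. The subspace $\{x:\Pi_mx\in{\rm span}(v)\}$ has codimension $k-m-1$. For $x$ in it, the choice $c=v^Hx/\|\Pi_mg\|$ gives $\Pi_m(x-cg)=0$. Hence
$$x^HK_{m+1}x\le\|L_m^{1/2}(x-cg)\|^2=\|Fx\|^2,\qquad F=L_m^{1/2}-y_mv^H.$$
Since $L_mv=0$, we have $FF^H=L_m+y_my_m^H$. The Courant–Fischer theorem yields (3.2).

Summing (3.2) over $j$ gives $T_{m+1}\le(1+\zeta_m)\,{\rm tr}L_m$, and (3.1) gives ${\rm tr}L_m\le T_m$. Iterating proves (3.3).

Conditionally on $g_1,\dots,g_m$, Lemma 2.1 applies to $\zeta_m$ with rank $k-m$. For $m\le k-2$ it follows that
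$$\mathbb E\,\Xi_m\le\prod_{j=k-m+1}^k\frac{j-1}{j-2}=\frac{k-1}{k-m-1}\le\frac{2k}{k-m}.$$
The rank-two case of Lemma 2.1 then gives $\mathbb E\,\Xi_{k-1}^{1/2}\le C\sqrt k$, which is trivial for $k=1$. The rank-one case gives $\mathbb P\{\Xi_k>x\}\le C\,\mathbb E(\Xi_{k-1}/x)^{1/2}$. ∎

We next bound the loss in the first $r$ columns. An integral representation of the $p$-th root keeps this loss proportional to $1/p$, with no logarithm of the dimension.

**Lemma 3.2.** *If $r\ge1$, there are random variables $U_1,\dots,U_{2r}\ge1$ such that*
$$\|R_r\|_F^2-\sum_{j>r}\sigma_j^2\le\frac32\sum_l(U_l^{1/p}-1),\qquad \sum_l\mathbb E\,U_l^{1/3}\le Cr^{2/3}d^{1/3}.$$

*Proof.* Take $k=r$. Then ${\rm tr}L_0^{1/p}=\sum_{j>r}\sigma_j^2$ and $T_0\le d$. By (3.1) and (3.2), the left side is at most $\sum_{m<r}e_m$, where
$$e_m={\rm tr}(L_m+y_my_m^H)^{1/p}-{\rm tr}L_m^{1/p}.$$
We use the identity
$$x^{1/p}=\frac{\sin(\pi/p)}{\pi}\int_0^\infty\log(1+xt^{-p})\,dt\qquad(x\ge0).$$
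Together with the determinant formula for a rank-one update, it gives
$$e_m\le\frac1p\int_0^\infty\log\big(1+y_m^H(L_m+t^pI)^{-1}y_m\big)\,dt. \tag{3.5}$$

Let $B=\min(I,L_m^{1/p})$, in the sense of functional calculus. By (3.1), ${\rm tr}B\le d$. Put
$$a_m=\|y_m\|^2,\qquad a_m'=g_{m+1}^TBg_{m+1}/\|\Pi_mg_{m+1}\|^2.$$
For $t\le1$ we have $x/(x+t^p)\le\min(1,x^{1/p})/t$. So the integrand in (3.5) is at most $\log((1+a_m')/t)$, and this range contributes at most $(1+\log(1+a_m'))/p$.

For $t\ge1$ the integrand is at most $\log(1+a_mt^{-p})$. With $u=(1+a_m)^{1/p}$, integration by parts bounds the contribution by
$$\int_1^\infty\frac{t-1}{t}\,\frac{a_m}{a_m+t^p}\,dt\le\int_1^\infty\min\{1,(u/t)^p\}\,dt=u-1+\frac u{p-1}\le\frac32(u-1)+\frac3{2p}.$$
Since $e^{5/2}<13$ and $p^{-1}\log x\le x^{1/p}-1$, we obtain
$$e_m\le\big[(13(1+a_m'))^{1/p}-1\big]+\tfrac32\big[(1+a_m)^{1/p}-1\big].$$

Take the numbers $13(1+a_m')$ and $1+a_m$ as the $U_l$. Write $j=r-m$. By (3.3), $a_m\le\zeta_m\Xi_md$. Conditioning on $g_1,\dots,g_m$ and using Lemma 2.1 and (3.4), we find
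$$\mathbb E(a_m')^{1/3}\le C(d/j)^{1/3},\qquad \mathbb E\,a_m^{1/3}\le C(dr/j^2)^{1/3}.$$
Summing over $1\le j\le r$ and using $r\le d$ completes the proof. ∎

### 3.2 The stopping rule

Let $s$ be the index of the block at which Algorithm 3.1 stops. One small computed singular value ends the iteration, so the algorithm may stop with $bs<r$. The next lemma controls what is then left in the residual. Its proof isolates groups of columns, an idea used by Rudelson and Vershynin [14] for rectangular random matrices.

**Lemma 3.3.** *If $r\ge1$, there are random variables $V_1,\dots,V_r\ge1$ with*
$$\sum_h\mathbb E\,V_h^{1/3}\le Cr^{2/3}d^{1/3}$$
*such that $\lambda_h(K_{bs})\le V_h$ for all $h\le r$ whenever $bs<r$.*

*Proof.* We may assume $b<r$. Consider any block $\ell\ge1$ with $b\ell<r$. Let $G$ be its test matrix, and put
$$M=R_{b(\ell-1)}^HR_{b(\ell-1)},\qquad N=M^p,\qquad B=\min(I,M),\qquad W=G^TNG.$$
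By interlacing, ${\rm tr}B\le d$ and ${\rm rank}N>b$. The matrix $W$ is almost surely invertible, because a proper complex subspace meets $\mathbb R^{n_2}$ in a proper real subspace.

*Step 1: stopping forces $W$ to have a small eigenvalue.* If $s=\ell$, there is a unit vector $c$ such that $x=Gc$ satisfies $x^HM^{p+1}x<x^HM^px$. For every $\lambda\ge0$,
$$\lambda^p\le p\lambda^p(\lambda-1)+2\min(1,\lambda).$$
For $\lambda\ge1$ this follows from $\lambda^p-1\le p\lambda^{p-1}(\lambda-1)$, and for $\lambda<1$ from $p\lambda^{p-1}(1-\lambda)\le1$. Therefore $x^HNx\le2x^HBx$, and
$$1\le2\,\|B^{1/2}G\|_2^2\,\|W^{-1}\|_2. \tag{3.6}$$

*Step 2: a small eigenvalue of $W$ bounds the residual.* Fix $h\le r$ and partition the columns of $G$ into groups $G_\alpha$. Let $N_\alpha$ be the Schur complement of $N$ with respect to all columns outside $\alpha$. Let $\Pi_\alpha$ project onto $h$ leading eigenvectors of $N_\alpha$. This projector is independent of $G_\alpha$.

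By (2.2), $N_\alpha\succeq N/G=K_{b\ell}$, so $N_\alpha\succeq\lambda_h(K_{b\ell})\Pi_\alpha$. The diagonal block of $W^{-1}$ indexed by $\alpha$ is $(G_\alpha^TN_\alpha G_\alpha)^{-1}$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. Hence
$$\lambda_h(K_{b\ell})\,\|W^{-1}\|_2\le\sum_\alpha\sigma_{\min}(\Pi_\alpha G_\alpha)^{-2}. \tag{3.7}$$

For $h=1$ use single columns as groups. For $h\ge8$ use $\lceil b/w\rceil$ groups of size at most $w=\lfloor h/8\rfloor$. Let $Z_h$ be the maximum of the right side of (3.7) over all blocks with $b\ell<r$, and put $Z_h=Z_1$ for $1<h<8$. Let $\Lambda$ be the maximum of $\|B^{1/2}G\|_2^2$ over the same blocks. By (3.6) and (3.7), $V_h=1+2\Lambda Z_h$ bounds $\lambda_h(K_{bs})$ whenever $bs<r$.

*Step 3: moments.* In each block $B$ is independent of $G$, and $b<r\le d$. So (2.3) gives $\mathbb P\{\sqrt\Lambda>4\sqrt d+t\}\le re^{-t^2/2}$, whence $\mathbb E\Lambda^2\le Cd^2$.

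The variable $Z_1$ is bounded by a sum of at most $r$ terms $X$. By (2.4), each satisfies $\mathbb P\{X>x\}\le Cx^{-1/2}$. Thus
$$\mathbb P\{Z_1>x\}\le\sum\mathbb E\min(1,X/x)\le Crx^{-1/2},\qquad \mathbb EZ_1^{2/5}\le Cr^{4/5}.$$

For $h\ge8$ there are at most $r$ groups in all blocks together. By Lemma 2.2 and a union bound, the largest of the terms $\sigma_{\min}(\Pi_\alpha G_\alpha)^{-2}$ has mean at most $Cr^{4/h}/h\le C(r/h)^{1/2}/h$. Each block has at most $Cr/h$ groups, so
$$\mathbb EZ_h\le Cr^{-1}(r/h)^{5/2}.$$

Hölder's inequality gives $\mathbb E(\Lambda Z_h)^{1/3}\le(\mathbb E\Lambda^2)^{1/6}(\mathbb EZ_h^{2/5})^{5/6}$. This is at most $Cr^{2/3}d^{1/3}$ for $h<8$, and at most $C(d/r)^{1/3}(r/h)^{5/6}$ for $h\ge8$. Since $\sum_{h\le r}(r/h)^{5/6}\le6r$, the lemma follows. ∎

For the spectral norm we must also account for the directions discarded from the last block. We use a Sylvester equation, in the manner of Davis and Kahan [4].

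**Lemma 3.4.** *Let $M\succeq0$ and $z>0$, and let $P_+,P_-,P_\perp$ be projectors with sum $I$. Suppose that $P_+MP_-=0$, $\|P_-MP_-\|_2\le z$ and $\|P_\perp M^pP_\perp\|_2\le z^p$. Then*
$$\|(I-P_+)M(I-P_+)\|_2^p\le(p^2+4)z^p.$$

*Proof.* Scale so that $z=1$. Then $\|M^{p/2}P_\perp\|_2\le1$, and (2.1) gives $\|P_\perp MP_-\|_2\le\|P_\perp M^{1/2}\|_2\|M^{1/2}P_-\|_2\le1$.

Let $\Pi$ be the spectral projector of $M$ for the eigenvalues above $1+1/p$, and put $X=\Pi M^{p/2}P_-$. From $MP_-=P_-MP_-+P_\perp MP_-$ we get
$$MX=X(P_-MP_-)+\Pi M^{p/2}P_\perp(P_\perp MP_-).$$
Hence $(1+1/p)\|X\|_2\le\|X\|_2+1$, that is, $\|X\|_2\le p$. It follows that $\|M^{p/2}P_-\|_2^2\le p^2+e$, and so $\|M^{p/2}(P_-+P_\perp)\|_2^2\le p^2+e+1$. Now apply (2.1). ∎

### 3.3 Theoretical results

Put $\Delta=J(\widetilde{\mathcal A})-J_*\ge0$. On a slice with $r_i=0$ the algorithm returns zero, which is optimal and has spectral error below $\tau$. We may therefore assume $r_*\ge1$.

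**Theorem 3.1.** *Let $\mathcal A\in\mathbb R^{n_1\times n_2\times n_3}$, $\tau>0$ and $b,q\ge1$, with $r_*\ge1$. The output of Algorithm 3.1 satisfies*
$$\mathbb E\Delta\le\frac{9\tau^2r_*}{2n_3}\left[\Big(\frac{Cd_*}{r_*}\Big)^{\frac1{2q+1}}-1\right]. \tag{3.8}$$
*In particular,*
$$\mathbb E\,J(\widetilde{\mathcal A})\le\Big(1+\frac Cq\Big)\min_{\mathcal X}J(\mathcal X). \tag{3.9}$$
*For $0<\delta<1$, the following hold simultaneously with probability at least $1-\delta$:*
$$\Delta\le\frac{9\tau^2r_*}{2n_3}\left[\Big(\frac{Cd_*}{r_*\delta^3}\Big)^{\frac1{2q+1}}-1\right], \tag{3.10}$$
$$\max_i\widehat\sigma^{(i)}_{k_i+1}\le\|\mathcal A-\widetilde{\mathcal A}\|_2\le\tau\Big(\frac{Cq^2r_*^2d_*}{\delta^3}\Big)^{\frac1{4q+2}}, \tag{3.11}$$
$$\min_{i:\,k_i\ge1}\widehat\sigma^{(i)}_{k_i}\ge\tau\Big(\frac{Cd_*}{\delta}\Big)^{-\frac1{2q-1}}. \tag{3.12}$$

*Proof.* Scale so that $\tau=1$. After adjusting $C$, it suffices to prove each of (3.10)–(3.12) separately with probability $1-\delta$.

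*Step 1: one slice.* Suppose $r\ge1$. Let $f=\|A-\widetilde A\|_F^2+{\rm rank}\,\widetilde A$ and $f_m=\|R_m\|_F^2+m$. We claim that
$$f\le f_m\qquad(0\le m\le bs). \tag{3.13}$$
Put $M=R_{b(s-1)}R_{b(s-1)}^H$. Among the projectors $P$ onto subspaces of the range of the last block, the one kept by the algorithm maximizes ${\rm tr}(P(M-I))$. This proves (3.13) for $m\ge b(s-1)$. In an earlier block all $b$ computed singular values are at least one. So each column of that block lowers $\|R_m\|_F^2$ by at least one, and $f_m$ is nonincreasing up to $m=b(s-1)$. The claim follows.

Take the comparison rank $k=r$. The optimal cost of the slice is $d=r+S_0$. If $bs\ge r$, then $f\le f_r=r+S_r$. If $m=bs<r$, then
$$f\le f_m=r+S_m+\sum_{h\le r-m}\big(\sigma_h(R_m)^2-1\big)\le r+S_r+\sum_{h\le r}(V_h^{1/p}-1),$$
by (3.1), Lemma 3.3 and $S_m\le S_r$. In both cases Lemma 3.2 gives
$$f-d\le\frac32\sum_{l\le2r}(U_l^{1/p}-1)+\frac32\sum_{h\le r}(V_h^{1/p}-1).$$

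*Step 2: all slices.* There are $3r_*$ variables $U_l,V_h$ in total. Let $\overline X$ be the average of their cube roots. Since $x\mapsto x^{3/p}$ is concave,
$$n_3\Delta\le\tfrac92\,r_*\big(\overline X^{\,3/p}-1\big).$$
Lemmas 3.2 and 3.3 and Hölder's inequality give
$$\mathbb E\overline X\le\frac C{r_*}\sum_ir_i^{2/3}d_i^{1/3}\le C(d_*/r_*)^{1/3}.$$
Jensen's inequality now yields (3.8), and Markov's inequality yields (3.10). The bound $x^{1/p}-1\le x/p$ and the identity $J_*=d_*/n_3$ give (3.9).

*Step 3: the spectral norm.* On a slice with $r\ge1$, let $P_+$ and $P_-$ project onto the kept and the discarded columns of the last block. Lemma 3.4 applies to the matrix $M$ of Step 1, with $z^p=\max(1,\|K_{bs}\|_2)$.

If $bs<r$, then $\|K_{bs}\|_2\le V_1$. Otherwise $\|K_{bs}\|_2\le{\rm tr}K_r\le\Xi_rd$, by (3.1) and (3.3). Moreover $\mathbb E\,\Xi_r^{1/3}\le Cr^{1/3}$ by (3.4). Hence
$$\mathbb E\|A-\widetilde A\|_2^{2p/3}\le Cp^{2/3}r^{2/3}d^{1/3}.$$
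Summing over these slices and applying Markov's inequality gives the upper bound in (3.11). The lower bound is the Eckart–Young theorem.

*Step 4: the rank is not too large.* For $\kappa\ge1$, take the comparison rank $k=\#\{j:\sigma_j\ge1/\kappa\}\le\kappa^2d$. If $k=0$, the computed rank is zero. Otherwise $T_0\le\kappa^{-4q}d$.

Suppose the computed rank exceeds $k$, and put $m=b\lfloor k/b\rfloor$. The block following column $m$ contributes at least $k-m+1$ columns, so $\sigma_{k-m+1}(R_m)\ge1$. Hence $1\le T_m\le\Xi_kT_0$. By (3.4), this has probability at most $C\sqrt{kT_0}\le Cd\kappa^{1-2q}$. Summing over the slices proves (3.12). ∎

**Remark 3.1.** Let $0<\epsilon<1$. For $x,a\ge1$ we have $(xa)^{1/p}-1\le x[(ea)^{1/p}-1]$. So by (3.10), $q\ge C\epsilon^{-1}\log(2/\delta)$ gives $J(\widetilde{\mathcal A})\le(1+\epsilon)J_*$ with probability $1-\delta$. This number of steps does not depend on the dimensions, the ranks, the block size or the spectrum.

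If $q\ge C\epsilon^{-1}\log(2d_*/(\epsilon\delta))$, then by (3.11) and (3.12), with probability $1-\delta$, every $k_i$ lies between the numerical ranks at the thresholds $(1+\epsilon)\tau$ and $\tau/(1+\epsilon)$. The multi-rank is therefore exact when no singular value lies between these thresholds.

Let $\mathcal A_{\bf k}$ be the t-SVD truncated at the computed multi-rank. Let $\mathbb S_\tau$ be the tensor singular value thresholding operator [12], which replaces each Fourier-domain singular value $\sigma$ by $(\sigma-\tau)_+$.

**Corollary 3.1.** *Both $\|\mathcal A-\widetilde{\mathcal A}\|_F^2-\|\mathcal A-\mathcal A_{\bf k}\|_F^2$ and $\|\mathbb S_\tau(\widetilde{\mathcal A})-\mathbb S_\tau(\mathcal A)\|_F^2$ are at most $\Delta$. Hence they obey the bounds (3.8) and (3.10).*

*Proof.* The first assertion is the inequality $J_*\le J(\mathcal A_{\bf k})$. For the second, fix a slice. The function $\Phi(X)=\|A-X\|_F^2+2\tau\|X\|_*$ is minimized at $\mathbb S_\tau(A)$. Put $\widetilde\sigma_j=\sigma_j(\widetilde A)\le\sigma_j$. Strong convexity and the relation $\widetilde A=QQ^HA$ give
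$$\|\mathbb S_\tau(\widetilde A)-\mathbb S_\tau(A)\|_F^2\le\Phi(\mathbb S_\tau(\widetilde A))-\Phi(\mathbb S_\tau(A))=\sum_j\big[(\sigma_j-\tau)_+^2-(\widetilde\sigma_j-\tau)_+^2\big].$$
The function $(x^2-\tau^2)_+-(x-\tau)_+^2$ is nondecreasing on $[0,\infty)$. So the last sum is at most $\sum_j(\sigma_j^2-\tau^2)_+-\sum_{j\le k_i}(\widetilde\sigma_j^2-\tau^2)$, which is the contribution of this slice to $n_3\Delta$. ∎

When the singular values decay, the convergence is geometric in $q$. For a slice, define $D(0,c)=0$ and
$$D(a,c)=\sigma_a^{-4q}\sum_{j>c}\sigma_j^{4q+2}\le\Big(\frac{\sigma_{c+1}}{\sigma_a}\Big)^{4q}\sum_{j>c}\sigma_j^2\qquad(1\le a\le{\rm rank}A).$$
Put $\eta_i=0$ if $k_i=0$. Otherwise let $m_i=b(\lceil k_i/b\rceil-1)$ and, with $D$ formed from the $i$-th slice, put
$$\eta_i=\min\{D(k_i,k_i),\ D(m_i,m_i)+D(k_i,m_i+b)\}.$$

**Theorem 3.2.** *Let $\mathcal A$, $\tau>0$ and $b,q\ge1$ be arbitrary, and let $0<\delta<1$. Put $\nu=\max_ik_i$ and $\mathsf C=C(\nu+b)^4n_3^2/\delta^2$. With probability at least $1-\delta$,*
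$$\|\mathcal A-\widetilde{\mathcal A}\|_2^2\le\max_i\Big[(\widehat\sigma_{k_i+1}^{(i)})^2+\mathsf C\eta_i\Big],\qquad \|\mathcal A-\widetilde{\mathcal A}\|_F^2\le\frac1{n_3}\sum_i\Big[\sum_{j>k_i}(\widehat\sigma_j^{(i)})^2+\mathsf C\eta_i\Big].$$

*Proof.* Write $\Xi^{[k]}$ for the variable $\Xi_k$ formed with comparison rank $k$. By (3.4) and the convergence of $\sum k^{-3/2}$, with probability at least $1-\delta$ we have $\Xi^{[k]}\le Ck^4n_3^2/\delta^2$ for all slices and all $k\le n_2$. The rest of the proof is deterministic.

We first show that, for $1\le k\le{\rm rank}A$,
$$\|R_k\|_F^2-\sum_{j>k}\sigma_j^2\le\Xi^{[k]}D(k,k). \tag{3.14}$$
Let $m<k$ be a multiple of $b$, and put $m'=\min(m+b,k)$. Let $(\mu_j,u_j)$ be the eigenpairs of $M=R_mR_m^H$, and let $P$ be the projector that defines $R_{m'}=(I-P)R_m$. Compress $M^p$ to ${\rm Ran}(I-P)$, and let $P_0$ project onto all eigenvectors of this compression except the leading $k-m'$.

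Then ${\rm tr}(P_0M^p)=T_{m'}$, and Ky Fan's principle gives ${\rm tr}(P_0M)\ge S_{m'}$. With $w_j=\|P_0u_j\|^2\in[0,1]$, we get
$$\begin{aligned}
S_{m'}-S_m&\le\sum_{j\le k-m}\mu_jw_j-\sum_{j>k-m}\mu_j(1-w_j)\\
&\le\mu_{k-m}^{1-p}\Big[\sum_{j\le k-m}\mu_j^pw_j-\sum_{j>k-m}\mu_j^p(1-w_j)\Big]\\
&=\mu_{k-m}^{1-p}\,(T_{m'}-{\rm tr}L_m)\le\sigma_k^{-4q}\,T_0\,(\Xi_{m'}-\Xi_m).
\end{aligned}$$
The last step uses (3.3) and $\mu_{k-m}\ge\sigma_k^2$. Summing over the blocks proves (3.14).

Now let $k=k_i\ge1$, $m=m_i$ and $\rho=k-m$. Keep the notation $(\mu_j,u_j)$, and let $P$ project onto the range of the whole block following column $m$. The algorithm selects the best rank-$\rho$ approximation of $R_m$ with columns in ${\rm Ran}(P)$. So $\|A-\widetilde A\|_F\le\|R_k\|_F$, and (3.14) applies.

Alternatively, as in Gu [6], compare with $P$ times the rank-$\rho$ truncated SVD of $R_m$. This gives
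$$\|A-\widetilde A\|_F^2\le\sum_{j>\rho}\mu_j+\sum_{j\le\rho}\mu_j\|(I-P)u_j\|^2.$$
By (3.14) at rank $m$ and $\mu_j\ge\sigma_{m+j}^2$, the first sum is at most $\sum_{j>k}\sigma_j^2+\Xi^{[m]}D(m,m)$, where the last term is absent if $m=0$. The second sum is at most
$$\mu_\rho^{1-p}\,{\rm tr}K_{m+b}\le\Xi^{[m+b]}D(k,m+b).$$
If $m+b>n_2$, that sum vanishes, because $K_{n_2}=0$ by (3.3). This proves the Frobenius bound.

Finally, $\sigma_j(A-\widetilde A)\ge\sigma_{k+j}$ for every $j$. Hence $\|A-\widetilde A\|_2^2-\sigma_{k+1}^2\le\|A-\widetilde A\|_F^2-\sum_{j>k}\sigma_j^2$, which is the reverse Eckart–Young inequality of [6]. The spectral bound follows. ∎

**Remark 3.2.** The term $D(k_i,m_i+b)$ corresponds to the bound of [10] under exact deflation, and $D(m_i,m_i)$ replaces the unknown deflation error. That error is $\varepsilon^{(i)}=\|P_{Q}-P_{U}\|_2$, where $Q$ holds the first $m=m_i\ge1$ computed columns and $U$ the first $m$ left singular vectors. Inequality (3.14) estimates it:
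$$(\sigma_m^2-\sigma_{m+1}^2)(\varepsilon^{(i)})^2\le\|R_m\|_F^2-\sum_{j>m}\sigma_j^2\le\Xi^{[m]}D(m,m).$$
The constant $\mathsf C$ includes a union bound over the slices and the possible ranks. For one slice and one prescribed rank $k$, the same proof gives $C(k+b)/\delta^2$, where the constant in [10] is at least of order $bn_2/\delta^2$. Remark 4.1 shows that the factor $n_3^2$ cannot be dropped.

## 4 Synthetic tensors and lower bounds

In this section all Fourier slices equal one real diagonal matrix $A$. Equivalently, the first frontal slice of $\mathcal A$ is $A$ and the others are zero.

**Theorem 4.1.** *Let $q\ge1$, $n_3\ge1$ and $\tau=1$.*

*(a) Suppose $r<b\le2r$ and $n\ge16r$. There is an $n\times n\times n_3$ tensor with $r_i=r$ and $n/2\le d_i\le n$ for which*
$$\mathbb E\Delta\ge\frac r2\left[\Big(\frac n{8r}\Big)^{\frac1{2q+1}}-1\right],\qquad \mathbb P\left\{\|\mathcal A-\widetilde{\mathcal A}\|_2\ge\frac12\Big(\frac n{8r}\Big)^{\frac1{4q+2}}\right\}\ge\frac13.$$

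*(b) For every $b\ge1$ there is a nonzero tensor with $\mathbb E\,J(\widetilde{\mathcal A})\ge\big(1+\frac1{50(2q+1)}\big)J_*$.*

*Proof.* (a) Let $\Pi$ be a coordinate projector of rank $r$. Put $\lambda=(n/(8r))^{1/p}>1$ and
$$M=\lambda\Pi+2^{-1/p}(I-\Pi),\qquad A=M^{1/2}.$$
Only $r<b$ singular values reach the threshold, so the algorithm stops at the first block. Let $P$ project onto ${\rm Ran}(M^{p/2}G)$. Since $M^p\succeq I/2$,
$${\rm tr}(P\Pi)=\lambda^p\,{\rm tr}\big[(G^TM^pG)^{-1}G^T\Pi G\big]\le2\lambda^p\,{\rm tr}(P_G\Pi).$$
As $\mathbb EP_G=(b/n)I$, it follows that $\mathbb E\,{\rm tr}(P\Pi)\le b/4\le r/2$.

The kept projector satisfies $P_+\preceq P$, and $M-I\preceq(\lambda-1)\Pi$. Therefore
$$\Delta=r(\lambda-1)-{\rm tr}(P_+(M-I))\ge(\lambda-1)\big(r-{\rm tr}(P\Pi)\big),$$
$$\|A-\widetilde A\|_2^2\ge\frac1r\|(I-P_+)A\Pi\|_F^2\ge\lambda\Big(1-\frac{{\rm tr}(P\Pi)}r\Big).$$
The first claim follows by taking expectations. The second follows because $\mathbb P\{{\rm tr}(P\Pi)>3r/4\}\le2/3$.

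(b) For $b\ge2$, take $r=b-1$ and $n=16r$ in (a). Then $\mathbb E\Delta\ge r\log2/(2p)$ and $J_*\le16r$. For $b=1$, take $A^2={\rm diag}(1+1/p,\,1-1/p)$, so that $J_*\le2$. Since $((p+1)/(p-1))^p\le8$, the algorithm returns zero whenever its first test vector $(x_1,x_2)^T$ satisfies $8x_1^2<x_2^2$. This event has probability greater than $1/5$, and on it the slice loses $1/p$. ∎

In part (a), $\lambda-1\ge(\log2)/p$. So the right side of (3.8), which is at most $\frac92r[(8C)^{1/p}\lambda-1]$, is at most an absolute constant times $r(\lambda-1)$. Thus (3.8), as a bound valid for all block sizes, is sharp up to an absolute constant for all $q$, $r$ and $n\ge16r$. Letting $n\to\infty$ shows that the exponent of $d_*$ in (3.11) is also optimal.

**Remark 4.1.** The spectral bound of [10, Theorem 3.1] is stated with probability $1-\delta$ and a constant independent of $n_3$. With independent test matrices for the slices, this cannot hold for large $n_3$. Take $A={\rm diag}(1,\gamma)$, $b=1$ and $\tau=1/2$, and let $\gamma\to0$. With probability tending to one, all $k_i=1$ and (1.1) holds. The squared error of slice $i$ is then
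$$\gamma^2+(1+o(1))\,\gamma^{4q+2}\,t_i^2,$$
where $t_i$ is the ratio of the two entries of its first test vector. At least $n_3/2$ of the $t_i$ are independent standard Cauchy variables. So the constant multiplying $\gamma^{4q+2}$ must grow like $n_3^2$, as it does in Theorem 3.2.

## 5 Conclusion

We have shown that r-TuRank, with any block size and no oversampling, solves the rank-penalized tensor approximation problem within an expected factor $1+C/q$, and that this rate cannot be improved for the algorithm. The analysis covers inexact deflation, the random stopping time, and the use of real test matrices on complex slices. It also removes the gap hypothesis and the unknown deflation error from the bounds of Liu and Gu. Taking $n_3=1$ gives the corresponding results for the matrix algorithm of [11].

The results assume exact arithmetic and $q\ge1$, the range specified for the algorithm in [10]. We have not optimized the absolute constants, and we do not claim that the factor $q^2r_*^2$ in (3.11) or the power of $\nu+b$ in Theorem 3.2 is sharp.
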